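\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{infthm}[theorem]{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\Ex}{\mathop{\mathbf E}}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\tp}{\mathsf T}
\newcommand{\Fs}{F_{\mathrm{Stab}}}
\newcommand{\rS}{\rho_{\mathrm{Stab}}}
\newcommand{\rH}{\rho_{\mathrm{Haar}}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}

\title{Stabilizer testing with separable and PPT measurements}
\author{Claude}
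\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study how many copies of a pure $n$-qudit state are needed to test whether it is a stabilizer state, when the measurement must have Positive Partial Transpose (PPT) across every bipartition of the copies. Hinsche and Helsen used this relaxation to prove an $\Omega(\sqrt n)$ lower bound for single-copy testing of qubits. We show that, for fixed local dimension $q$ and fixed distance, the answer depends on the parity of $q$.

For even $q$, every PPT test needs $\Omega(n)$ copies, which is optimal for qubits. The bound covers separable measurements and fully interactive LOCC protocols. It becomes $(n-k)/4-O(1)$ if the parties may also exchange $k$ qubits in total. The key observation is that one row and two columns of a non-identity binary orthogonal matrix certify that one of its principal minors vanishes.

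For odd $q$, we construct a fully separable test that uses $O(1)$ copies. When $q$ is an odd prime, we also prove that adaptive single-copy algorithms need $\Omega(n)$ copies. Thus the relaxation is tight up to a constant for qubits, and loses a factor $\Omega(n)$ in every other prime dimension.
\end{abstract}

\tableofcontents

\section{Introduction}

Whether a quantum state is a stabilizer state can be tested with a number of copies that does not grow with the size of the system \cite{GNW21}. The known tests of this kind measure several copies in an entangled basis. It is natural to ask how much of this entanglement is necessary. We consider the following task on $n$ qudits of local dimension $q$.

\begin{definition}[Stabilizer testing]
Let $\Fs(\psi)$ be the largest squared overlap of a pure state $\ket\psi$ with a stabilizer state. An \emph{$\epsilon$-tester} measures $\ket\psi^{\otimes t}$. It accepts with probability at least $2/3$ if $\Fs(\psi)=1$, and with probability at most $1/3$ if $\Fs(\psi)\le 1-\epsilon$.
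\end{definition}

Think of each copy as held by its own party. There are four standard ways of forbidding entanglement between the parties:
\begin{equation}
\text{single-copy}\ \subseteq\ \text{LOCC}\ \subseteq\ \text{separable}\ \subseteq\ \text{PPT}.
\end{equation}
A single-copy algorithm measures the copies one after another and never returns to them. In a protocol with local operations and classical communication (LOCC), the parties may measure gently, talk, and measure again as often as they like. The last two classes constrain only the measurement operators, which makes them convenient for lower bounds.

For qubits, Hinsche and Helsen \cite{HH25} gave a single-copy tester with $O(n)$ copies. They proved a lower bound of $\Omega(\sqrt n)$ against all PPT measurements, and asked whether a better understanding of partial transposes would improve it. Arunachalam and Schatzki \cite{AS26} later showed that the single-copy complexity is $\Theta(n)$, by an argument that depends on the order in which the copies are measured. Akresh and Beckey \cite{AB26} then asked whether partial transposition can recover this linear bound. To our knowledge, $\Omega(\sqrt n)$ has remained the best lower bound for LOCC, separable and PPT testers.

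\subsection{Results}

Our first result settles the complexity of all three classes for qubits.

\begin{infthm}[Lower bound in even dimension]\label{inf:even}
Fix an even $q$ and $0<\epsilon<1$. Every PPT $\epsilon$-tester needs $n/4-O(1)$ copies. An LOCC $\epsilon$-tester that may also send $k$ qubits in total needs $(n-k)/4-O(1)$ copies.
\end{infthm}

Underlying this is a bound of $2^{4t-n}$ on the bias with which a PPT measurement distinguishes $t$ copies of a random $n$-qubit stabilizer state from the maximally mixed state. The corresponding bound in \cite{HH25} is $2^{O(t^2)-n}$.

One might expect the same statement for all qudits. In odd dimension it fails completely, already for separable measurements.

\begin{infthm}[Upper bound in odd dimension]\label{inf:odd}
Fix an odd $q$. For every $n$, there is a fully separable $\epsilon$-tester with $O(1/\epsilon^2)$ copies. There is also a PPT $\epsilon$-tester with $O(1/\epsilon)$ copies that always accepts stabilizer states.
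\end{infthm}

Every outcome of the separable measurement is a product vector. Nevertheless, no single-copy algorithm comes close to it.

\begin{infthm}[Single-copy lower bound for odd primes]\label{inf:single}
Fix an odd prime $q$ and $0<\epsilon<1$. Every adaptive single-copy $\epsilon$-tester needs $\Omega(n)$ copies.
\end{infthm}

Among the primes, $q=2$ is therefore the only dimension in which relaxing to PPT or separable measurements gives a lower bound that grows with $n$. In that dimension it gives the right order. Table~\ref{tab:results} summarizes the situation.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
& \textbf{Single-copy} & \textbf{LOCC} & \textbf{Separable and PPT}\\ \hline
$q=2$ & $\Theta(n)$ \cite{HH25,AS26} & $\Theta(n)$ (\emph{this work}) & $\Theta(n)$ (\emph{this work})\\ \hline
$q$ an odd prime & $\Omega(n)$ (\emph{this work}) & open & $\Theta(1)$ (\emph{this work})\\ \hline
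\end{tabular}
\caption{Copies needed for stabilizer testing at fixed $q$ and $\epsilon$. All upper bounds in the first row come from \cite{HH25}.}\label{tab:results}
\end{table}

\subsection{Technical overview}

The $t$-th moment of a random stabilizer state is proportional to a sum of operators $R(T)$ that span the Clifford commutant \cite{GNW21}. The unitary ones, $R(O)$, are indexed by orthogonal $t\times t$ matrices $O$. Hinsche and Helsen showed that transposing the copies in a set $S$ shrinks the trace norm of $R(O)$ exactly when the principal minor $\det O_{S,S}$ vanishes. They also showed that over $\F_2$ every orthogonal $O\ne I$ has such a minor. Both of our main results start from this statement.

\paragraph{Upper bound:} The statement is false modulo every odd $q$. A suitably arranged $4\times4$ Hadamard matrix has all principal minors equal to $\pm$ a power of two. Up to a permutation of the copies, which is invisible on $\ket\psi^{\otimes 4}$, the corresponding operator $R(O)$ is the four-copy test of \cite{GNW21}. All its partial transposes are unitary, which gives the PPT tester. Averaging over local phases then shows that $16I\pm(R(O)+R(O)^\dagger)$ is fully separable, for every $n$.

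\paragraph{Lower bound:} Bounding the operators $R(T)$ one at a time costs a factor $2^{\Theta(t^2)}$, which limits the argument of \cite{HH25} to $t=O(\sqrt n)$. We instead sort the matrices $O\neq I$ into fewer than $8^t$ classes, each with a common vanishing minor. This is possible because such a minor can be located from the first index that $O$ moves, one row, and two columns.

We then bound the sum over a whole class at once. If we add a few auxiliary qubits to each copy, this sum appears as an off-diagonal block of a larger moment operator. The larger operator stays positive under every partial transpose, so the block is controlled by diagonal entries. As a result, each class contributes at most twice the probability that $t$ computational-basis outcomes are linearly dependent. This probability is $O(2^{t-n})$.

\subsection{Related work}

\paragraph{Stabilizer testing with restricted access:} With $k$ qubits of memory carried from one copy to the next, the complexity for qubits is $\Theta(n-k)$ \cite{AS26}. Bittel, Eisert, Gong, Mele and Schatzki \cite{BEGMS26} determined the dependence on $\epsilon$ and gave a tolerant tester. For $k>0$, that model and ours are incomparable: theirs passes $k$ qubits at every step, while ours has $k$ qubits in total but lets all parties keep their systems and interact. For $k=0$, ours contains theirs. Our proof of Informal Theorem~\ref{inf:single} follows the strategy of \cite{AS26}, which bounds likelihood ratios on average by contracting commutant operators with measured copies.

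\paragraph{The PPT relaxation:} The method of \cite{HH25} is adapted from Harrow's work on permutation operators \cite{Har23}. Partial transposes of the $R(T)$ also enter lower bounds for testing Clifford unitaries \cite{HBD25}. Akresh and Beckey \cite{AB26} showed that the relaxation is tight for purity testing and bipartite product testing. Their proof transposes one copy at a time, and Section~\ref{ssec:cuts} shows that such cuts do not suffice for stabilizer states. Our sorting by the first moved index is the counterpart of the recursions in \cite{AS26,AB26}.

\paragraph{Separable measurements:} That separable measurements can outperform local protocols was discovered by Bennett et al.\ \cite{BDF99}. The phase averaging that we use is the standard way to decompose noisy GHZ states into product states, see \cite{DC00,PR00}.

\subsection{Open problems}
\begin{enumerate}
\item \textbf{Interaction in odd dimension:} Do LOCC testers need $\Omega(n)$ copies when $q$ is odd? By Informal Theorem~\ref{inf:odd}, a proof would have to use more than the product form of the outcomes.
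\item \textbf{The leading constant:} We have not optimized the constant $1/4$. Do PPT testers for qubits save a constant factor over single-copy testers?
\item \textbf{One-sided separable tests:} Our separable tester has two-sided error. For odd $q$, is there one with $O(1/\epsilon)$ copies that always accepts stabilizer states?
\end{enumerate}

\section{Preliminaries}

We write $[t]=\{1,\dots,t\}$ and $\psi=\ket\psi\!\bra\psi$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are the trace, Hilbert--Schmidt and operator norms. Basis states of $t$ copies of $n$ qudits are labelled by matrices $X\in\Z_q^{t\times n}$, whose $i$-th row $X_i$ describes the $i$-th copy.

\subsection{Classes of measurements}

For $S\subseteq[t]$, let $\Gamma_S$ transpose the copies in $S$ in the computational basis. A measurement is \emph{PPT} if all its effects remain positive under every $\Gamma_S$. It is \emph{(fully) separable} if each effect is a sum of tensor products of $t$ positive operators. Both classes are closed under tensor products and classical post-processing. We define
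\begin{equation}
\|M\|_\Gamma:=\max_{S\subseteq[t]}\|M^{\Gamma_S}\|_\infty .
\end{equation}
If $\{M,I-M\}$ is PPT, then $\|M\|_\Gamma\le1$. Since $\tr(MA)=\tr(M^{\Gamma_S}A^{\Gamma_S})$, we have
\begin{equation}\label{eq:holder}
|\tr(MA)|\le\|M\|_\Gamma\,\|A^{\Gamma_S}\|_1\qquad\text{for all }A\text{ and }S .
\end{equation}
The same norm accounts for quantum communication, by a standard argument.

\begin{fact}\label{fact:comm}
Suppose that the parties run an LOCC protocol with any finite number of rounds, and in addition send at most $k$ qubits in total in every execution. Then the accepting effect satisfies $\|M\|_\Gamma\le2^k$.
\end{fact}
\begin{proof}
Fix $S$. At each node of the protocol, consider the accepting effect of the remaining protocol, transposed on all registers currently held by the parties in $S$. At a leaf it has norm at most $1$.

Going backwards, a local instrument $\{K_m\}$ turns the operators $A_m$ at the children into $\sum_mK_m^\dagger A_mK_m$, with $K_m$ replaced by its complex conjugate if the acting party is in $S$. The norm of this sum is at most $\max_m\|A_m\|_\infty$. Sending a qubit changes the set of transposed registers by at most that qubit. Transposing one qubit is the map $A\mapsto\frac12(A+\sigma_xA\sigma_x-\sigma_yA\sigma_y+\sigma_zA\sigma_z)$, which at most doubles the norm.
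\end{proof}

\subsection{Stabilizer states and stabilizer purity}

Let $\omega=e^{2\pi i/q}$. For $a,b\in\Z_q^n$, the Weyl operator $W_{a,b}$ acts by $W_{a,b}\ket x=\omega^{b\cdot x}\ket{x+a}$. The \emph{characteristic distribution} of a pure state is the probability distribution $p_\psi(a,b)=q^{-n}|\braket{\psi|W_{a,b}|\psi}|^2$. A \emph{stabilizer state} is a common eigenvector of $q^n$ distinct Weyl operators. Its characteristic distribution is uniform on their labels, and these form a subgroup of $\Z_q^{2n}$.

The subgroup and the eigenvalues determine the state, so each subgroup belongs to at most $q^n$ stabilizer states. Every subgroup has a generating set of size $2n$. Hence there are at most $q^{5n^2}$ stabilizer states.

\begin{fact}\label{fact:far}
For every $q\geq 2$ and $0<\epsilon<1$ there is an $n_0(q,\epsilon)$ such that the following holds for $n\ge n_0(q,\epsilon)$. A Haar random state in any subspace of $(\mathbb C^q)^{\otimes n}$ of dimension at least $2^n$ has $\Fs(\psi)\le1-\epsilon$ with probability at least $11/12$.
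\end{fact}
\begin{proof}
In a subspace of dimension $m$, the squared overlap with a fixed unit vector exceeds $1-\epsilon$ with probability at most $\epsilon^{m-1}$. The union bound gives $q^{5n^2}\epsilon^{2^n-1}$, which tends to zero.
\end{proof}

The \emph{stabilizer purity} \cite{GNW21,LOH22} is
\begin{equation}
\kappa(\psi):=q^{-n}\sum_{a,b}|\braket{\psi|W_{a,b}|\psi}|^4 .
\end{equation}
Up to the constant, the next lemma is due to \cite{GNW21}. We include their argument in Appendix~\ref{app:purity}.

\begin{lemma}\label{lem:purity}
Stabilizer states have $\kappa(\psi)=1$. If $\Fs(\psi)\le1-\epsilon$, then $\kappa(\psi)\le1-\epsilon/(2q^2)$.
\end{lemma}

\subsection{Moments of random states}\label{ssec:moments}

For a matrix $O\in\Z_q^{t\times t}$, let $R(O):=\sum_X\ket{OX}\!\bra X$. Then $R(OO')=R(O)R(O')$, and permutation matrices permute the copies.

In the rest of this subsection, $q$ is prime. For a subspace $T\subseteq\F_q^t\oplus\F_q^t$, let $T^n$ be the set of pairs $(X,Y)$ of $t\times n$ matrices such that every pair of corresponding columns lies in $T$. Put
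\begin{equation}
R(T):=\sum_{(X,Y)\in T^n}\ket X\!\bra Y .
\end{equation}
For the graph $T_O=\{(Ox,x):x\in\F_q^t\}$ this is $R(O)$. We write $\Delta=T_I$.

Let $\Sigma_{t,t}$ be the set of $t$-dimensional subspaces $T$ that contain the all-ones vector and satisfy $x\cdot x=y\cdot y$ for all $(x,y)\in T$. This equation is read modulo $q$ for odd $q$, and modulo $4$ for $q=2$. By polarization, each $T\in\Sigma_{t,t}$ equals its own orthogonal complement under
\begin{equation}\label{eq:form}
\beta\big((x,y),(x',y')\big)=x\cdot x'-y\cdot y'\in\F_q .
\end{equation}
The graphs of permutation matrices form a subset $\mathcal S_t\subseteq\Sigma_{t,t}$.

Let $\rS$ and $\rH$ be the averages of $\psi^{\otimes t}$ over uniformly random stabilizer states and over Haar random states. Let $\rho_I=I/q^{nt}$.

\begin{fact}[Moment formulas]\label{fact:moments}
For prime $q$ and $n\ge t-1$,
\begin{equation}
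\sum_{T\in\Sigma_{t,t}}R(T)=q^n\prod_{i=0}^{t-2}(q^n+q^i)\cdot\rS,
\qquad
\sum_{T\in\mathcal S_t}R(T)=q^n\prod_{i=0}^{t-2}(q^n+i+1)\cdot\rH .
\end{equation}
\end{fact}

The first identity is Theorem 5.3 of \cite{GNW21}. The second is the usual formula for the projector onto the symmetric subspace. Our arguments treat both at once. We let $(\cF,\rho)$ stand for either $(\Sigma_{t,t},\rS)$ or $(\mathcal S_t,\rH)$, so that
\begin{equation}\label{eq:omega}
\Omega:=\sum_{T\in\cF}R(T)=Z\rho,
\qquad
q^{nt}\le Z\le q^{nt}\prod_{i=0}^{t-2}(1+q^{i-n}).
\end{equation}

\section{Separable measurement for stabilizer testing in odd dimension}\label{sec:odd}

The goal of this section is the following theorem.

\begin{theorem}[Upper bound in odd dimension]\label{thm:odd}
Let $q\ge3$ be odd and $n\ge1$. On four copies of a pure $n$-qudit state, there are
\begin{enumerate}
\item a fully separable measurement that accepts with probability $\frac12+\frac1{16}\kappa(\psi)$, and
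\item a PPT measurement that accepts with probability $\frac12+\frac12\kappa(\psi)$.
\end{enumerate}
Consequently, there is a fully separable $\epsilon$-tester with $O(q^4/\epsilon^2)$ copies, and a PPT $\epsilon$-tester with $O(q^2/\epsilon)$ copies that always accepts stabilizer states.
\end{theorem}

Section~\ref{ssec:minors} turns any matrix with invertible principal minors into a separable measurement. Section~\ref{ssec:hadamard} supplies the matrix.

\subsection{From principal minors to separability}\label{ssec:minors}

For $O\in\Z_q^{t\times t}$ and $S\subseteq[t]$, let $H_S$ be the matrix whose rows in $S$ come from $O$ and whose other rows come from $I$. Then $\det H_S=\det O_{S,S}$. With $\bar S=[t]\setminus S$, we have
\begin{equation}\label{eq:hybrid}
R(O)^{\Gamma_S}=\sum_X\ket{H_{\bar S}X}\!\bra{H_SX}.
\end{equation}

\begin{lemma}\label{lem:sep}
Suppose that every principal minor of $O\in\Z_q^{t\times t}$ is a unit of $\Z_q$. Then every partial transpose of $R(O)$ is unitary, and both operators $2^tI\pm(R(O)+R(O)^\dagger)$ are fully separable.
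\end{lemma}
\begin{proof}
Each map $X\mapsto H_SX$ is a bijection, so \eqref{eq:hybrid} is a permutation matrix.

For $z\in\{\pm1,\pm i\}^t$, write $z^S=\prod_{j\in S}z_j$, and consider the product vector
\begin{equation}\label{eq:vectors}
\ket{v_{X,z}}:=\bigotimes_{j=1}^t\big(\ket{X_j}+z_j\ket{(OX)_j}\big)=\sum_{S\subseteq[t]}z^S\ket{H_SX}.
\end{equation}
Fix $s=\pm1$, and let $z$ be uniform subject to $\prod_jz_j=s$. A monomial $\prod_jz_j^{m_j}$ has mean zero unless all $m_j$ agree modulo $4$. The exponents of $z^S\overline{z^{S'}}$ lie in $\{0,\pm1\}$. Its mean is therefore $1$ if $S=S'$, it is $s$ if $\{S,S'\}=\{\emptyset,[t]\}$, and it is zero otherwise. Hence
\begin{equation}
\Ex_z\ket{v_{X,z}}\!\bra{v_{X,z}}=\sum_{S\subseteq[t]}\ket{H_SX}\!\bra{H_SX}+s\big(\ket{OX}\!\bra X+\ket X\!\bra{OX}\big).
\end{equation}
This identity does not require the vectors $\ket{H_SX}$ to be distinct. Summing over $X$ gives $2^tI+s(R(O)+R(O)^\dagger)$, because each $H_S$ is invertible.
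\end{proof}

\subsection{A Hadamard matrix with invertible principal minors}\label{ssec:hadamard}

Let $q$ be odd, so that $2$ is a unit of $\Z_q$. Define
\begin{equation}
O_\star:=\frac12\begin{pmatrix}1&-1&1&1\\1&1&-1&1\\-1&1&1&1\\1&1&1&-1\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem:hadamard}
All principal minors of $O_\star$ are units of $\Z_q$, and $\tr(R(O_\star)\psi^{\otimes4})=\kappa(\psi)$ for every pure state $\psi$.
\end{lemma}
\begin{proof}
The principal minors of the integer matrix $2O_\star$ are $\pm1$ in order one, $\pm2$ in order two, $\pm4$ in order three, and $\pm16$ in order four. This proves the first claim.

For the second, let $u=(1,1,-1,-1)^\tp$ and $O_0=I-\frac12uu^\tp$. Viewing $a$ as a row vector,
\begin{equation}
\big(W_{a,b}\otimes W_{a,b}\otimes W_{a,b}^\dagger\otimes W_{a,b}^\dagger\big)\ket X=\omega^{b\cdot(u^\tp X+2a)}\ket{X+ua}.
\end{equation}
Summing over $b$ forces $a=-\frac12u^\tp X$. Therefore
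\begin{equation}
q^{-n}\sum_{a,b}W_{a,b}\otimes W_{a,b}\otimes W_{a,b}^\dagger\otimes W_{a,b}^\dagger=R(O_0).
\end{equation}
This is the four-copy observable of \cite{GNW21}, and its expectation on $\psi^{\otimes4}$ is $\kappa(\psi)$.

Both $O_0$ and $O_\star$ have the form $\frac12J-P$, where $J$ is the all-ones matrix and $P$ is a permutation matrix. So $O_\star=O_0\Pi$ for a permutation matrix $\Pi$. Since $R(\Pi)$ fixes $\ket\psi^{\otimes4}$, the two operators have the same expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
Let $A=R(O_\star)+R(O_\star)^\dagger$. By Lemmas~\ref{lem:sep} and~\ref{lem:hadamard}, the measurement $\{\frac12I\pm\frac1{32}A\}$ is fully separable, and $\{\frac12I\pm\frac14A\}$ is PPT. Accepting on the outcome $+$ gives the stated probabilities.

By Lemma~\ref{lem:purity}, the first measurement accepts stabilizer states with probability $9/16$, and $\epsilon$-far states with probability at most $9/16-\epsilon/(32q^2)$. By Hoeffding's inequality, $O(q^4/\epsilon^2)$ repetitions distinguish the two cases. The second measurement never rejects a stabilizer state, and rejects an $\epsilon$-far state with probability at least $\epsilon/(4q^2)$. So $O(q^2/\epsilon)$ repetitions suffice.
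\end{proof}

Explicitly, the separable measurement has the rank-one product effects $2^{-11}\ket{v_{X,z}}\!\bra{v_{X,z}}$, for all $X$ and all $z$ with $z_1z_2z_3z_4=\pm1$. It outputs this sign.

\section{Lower bound for PPT stabilizer testing in even dimension}\label{sec:even}

We now prove the following theorem, with $n_0$ as in Fact~\ref{fact:far}.

\begin{theorem}[Lower bound in even dimension]\label{thm:even}
Let $q$ be even, $0<\epsilon<1$ and $n\ge n_0(q,\epsilon)$. If the accepting effect $M$ of an $\epsilon$-tester on $t$ copies satisfies $\|M\|_\Gamma\le2^k$, then
\begin{equation}
t\ge\frac{n-k-3}{4}.
\end{equation}
This applies with $k=0$ to PPT testers, and by Fact~\ref{fact:comm} to LOCC testers that send at most $k$ qubits in total.
\end{theorem}

Section~\ref{ssec:reduction} reduces the theorem to a bias bound for qubits. Section~\ref{ssec:bias} proves that bound, using a statement about binary orthogonal matrices that we establish separately in Section~\ref{ssec:certificates}. Section~\ref{ssec:cuts} explains why cuts with several copies on each side are needed.

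\subsection{Reduction to a bound on the bias}\label{ssec:reduction}

\begin{theorem}[Bound on the bias]\label{thm:bias}
Let $q=2$ and $\rho\in\{\rS,\rH\}$. For all $n,t\ge1$ and every operator $M$ on $t$ copies,
\begin{equation}
|\tr(M(\rho-\rho_I))|\le2^{4t-n}\,\|M\|_\Gamma .
\end{equation}
\end{theorem}

Much stronger bounds are known for $\rH$ \cite{Har23,AB26}. We include that case because our proof covers it at no extra cost.

\begin{proof}[Proof of Theorem~\ref{thm:even} from Theorem~\ref{thm:bias}]
Embed $n$ qubits into $n$ qudits by the isometry $V\ket x=\ket{(q/2)x}$. For $a\in\{0,1\}^n$ and $b\in\Z_q^n$, we have
\begin{equation}
W_{(q/2)a,\,b}\,V=V\,W_{a,\,b\bmod2},
\end{equation}
where the operator on the right acts on qubits. Hence $V$ maps a qubit stabilizer state to a common eigenvector of $2^n(q/2)^n=q^n$ Weyl operators, that is, to a stabilizer state.

Let $M'=(V^\dagger)^{\otimes t}MV^{\otimes t}$. Since $V$ is real, $\|M'\|_\Gamma\le\|M\|_\Gamma$. For the qubit ensembles we have $\tr(M'\rS)\ge2/3$, and $\tr(M'\rH)\le1/3+1/12$ by Fact~\ref{fact:far}. Comparing both with $\rho_I$, as in \cite{HH25}, gives
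\begin{equation}
\tfrac14\le\tr(M'(\rS-\rH))\le2\cdot2^{4t-n}\cdot2^k,
\end{equation}
which rearranges to the claim.
\end{proof}

\begin{corollary}
For qubits and $0<\epsilon\le1/8$, the copy complexity of $\epsilon$-testing is $\Theta(n+1/\epsilon)$ for LOCC, for separable and for PPT measurements.
\end{corollary}
\begin{proof}
A single-copy $\epsilon$-tester with $O(n+1/\epsilon)$ copies is given in \cite[Theorem IV.1]{BEGMS26}. Theorem~\ref{thm:even} at distance $1/8$ gives $\Omega(n)$.

The bound $\Omega(1/\epsilon)$ is standard and holds for all measurements. Distinct qubit stabilizer states are at angle at least $\pi/4$, and $\epsilon<\sin^2(\pi/8)$. So a state whose fidelity with $\ket{0^n}$ is exactly $1-\epsilon$ has $\Fs=1-\epsilon$. On $t$ copies, these two states have fidelity $(1-\epsilon)^t$.
\end{proof}

\subsection{Bounding the bias via sums over the commutant}\label{ssec:bias}

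In this subsection $q=2$, and we use the notation of \eqref{eq:omega}. We may assume $2\le t\le n$. Indeed, $\rho=\rho_I$ for $t=1$, and for $t>n$ the theorem follows from $\|\rho-\rho_I\|_1\le2$.

Let $Q$ be the projector onto the span of all $\ket X$ whose rows are linearly dependent. Put
\begin{equation}
\delta:=\tr(Q\rho).
\end{equation}
We will bound every contribution to the bias by this one probability.

\begin{lemma}[Probability of a linear dependence]\label{lem:delta}
We have $\delta=1-\tr(I-Q)/Z\le\frac32\cdot2^{t-n}$.
\end{lemma}
\begin{proof}
If $X$ has rank $t$, its columns span $\F_2^t$, so $(X,X)\in T^n$ only for $T=\Delta$. Thus $\braket{X|\Omega|X}=1$ for such $X$, which gives the equality. Counting the matrices of rank $t$ and using \eqref{eq:omega}, we find
\[
\frac{\tr(I-Q)}{Z}\ge\prod_{i=0}^{t-1}(1-2^{i-n})\prod_{i=0}^{t-2}(1+2^{i-n})^{-1}\ge1-2^{t-n}-2^{t-1-n}.\qedhere
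\]
\end{proof}

Let $T^S$ be the image of $T$ under the map that exchanges $x_i$ and $y_i$ for all $i\in S$. Then $R(T)^{\Gamma_S}=R(T^S)$. We call a vector $(x,y)\in\F_2^t\oplus\F_2^t$ \emph{split} if it is non-zero and $x,y$ have disjoint supports. A split vector $(Oy,y)$ in a graph $T_O$ witnesses that $O_{S,S}$ is singular, where $S$ is the support of $y$.

\begin{lemma}[Split vectors force dependences]\label{lem:split}
Suppose that $T\in\Sigma_{t,t}$ contains a split vector $(x,y)$, and let $S$ be the support of $y$. Then $R(T)^{\Gamma_S}=Q\,R(T)^{\Gamma_S}Q$.
\end{lemma}
\begin{proof}
The subspace $T^S$ contains $(u,0)$, where $u=x+y\ne0$. Over $\F_2$, the form \eqref{eq:form} is the standard inner product, so $T^S$ is again self-orthogonal of dimension $t$.

Let $(X,Y)\in(T^S)^n$. Orthogonality to $(u,0)$ gives $u^\tp X=0$. The projection of $T^S$ onto the second component has $(u,0)$ in its kernel, so its image is a proper subspace of $\F_2^t$. This image contains the columns of $Y$. Hence both $X$ and $Y$ have rank less than $t$.
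\end{proof}

For a set of vectors $N\subseteq\F_2^t\oplus\F_2^t$, define
\begin{equation}
\Omega_N:=\sum_{T\in\cF:\,N\subseteq T}R(T).
\end{equation}
This sum can have $2^{\Theta(t^2)}$ terms, but the following bound does not depend on their number.

\begin{lemma}[Sums with prescribed vectors]\label{lem:block}
For every $N$ and every $S\subseteq[t]$, we have $\|Q\,\Omega_N^{\Gamma_S}Q\|_1\le\delta Z$.
\end{lemma}
\begin{proof}
Let $\ell=|N|$. List the elements of $N$ as the columns of a pair of $t\times\ell$ matrices, and exchange the rows in $S$ between the two matrices. Call the result $(A,B)$. Then $(A,B)\in(T^S)^\ell$ if and only if $N\subseteq T$.

Let $G$ be the operator $\Omega^{\Gamma_S}$ formed with $n+\ell$ qubits per copy. Indicating the number of qubits by a subscript,
\begin{equation}
G=\sum_{T\in\cF}R_n(T^S)\otimes R_\ell(T^S).
\end{equation}
By Fact~\ref{fact:moments}, $G$ is the partial transpose of a positive combination of product states. Hence $G\succeq0$.

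Consider the blocks $G_{AB}=(I\otimes\bra A)\,G\,(I\otimes\ket B)$. By the choice of $A$ and $B$, we have $G_{AB}=\Omega_N^{\Gamma_S}$. The diagonal block $G_{AA}$ is the sum of $R(T)^{\Gamma_S}$ over some subset of $\cF$. The projector $Q$ is diagonal, and the diagonal entries of $R(T)$ are non-negative and unchanged by $\Gamma_S$. Therefore
\begin{equation}
\tr(QG_{AA})\le\tr(Q\Omega)=\delta Z,
\end{equation}
and likewise for $B$. Put $K_A=G^{1/2}(Q\otimes\ket A)$ and $K_B=G^{1/2}(Q\otimes\ket B)$. Then
\[
\|QG_{AB}Q\|_1=\|K_A^\dagger K_B\|_1\le\|K_A\|_2\|K_B\|_2=\sqrt{\tr(QG_{AA})\tr(QG_{BB})}\le\delta Z.\qedhere
\]
\end{proof}

The last ingredient is proved in Section~\ref{ssec:certificates}.

\begin{proposition}[Short certificates]\label{prop:cert}
There is a family $\cN$ of at most $\frac27(8^t-1)$ subsets of $\F_2^t\oplus\F_2^t$ with the following properties.
\begin{enumerate}
\item The span of each $N\in\cN$ contains a split vector.
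\item For each $O\in\F_2^{t\times t}$ with $O^\tp O=I$ and $O\ne I$, exactly one $N\in\cN$ is contained in $T_O$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Normalize so that $\|M\|_\Gamma=1$, and consider
\begin{equation}
E:=\Omega-I-\sum_{N\in\cN}\Omega_N .
\end{equation}
We collect the coefficient of each $R(T)$. If $T\in\cF$ is a graph $T_O$, then $O^\tp O=I$ by self-orthogonality. For $O\ne I$ the coefficient vanishes by Proposition~\ref{prop:cert}. It also vanishes for $O=I$, because $\Delta$ has no split vector and so contains no $N\in\cN$.

A subspace $T\in\cF$ that is not a graph contains a non-zero vector $(u,0)$. By Lemma~\ref{lem:split} with $S=\emptyset$, it satisfies $R(T)=QR(T)Q$. We conclude that $E=QEQ$, which rearranges to
\begin{equation}\label{eq:decomp}
\Omega-(I-Q)=Q\Omega Q+\sum_{N\in\cN}\Omega_N-\sum_{N\in\cN}Q\Omega_NQ .
\end{equation}

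Each of the $2|\cN|+1$ operators on the right has a partial transpose of trace norm at most $\delta Z$. For $Q\Omega Q$ this holds by positivity, and for $Q\Omega_NQ$ by Lemma~\ref{lem:block}, in both cases with $S=\emptyset$. For $\Omega_N$, choose a split vector in the span of $N$. It lies in every $T$ that contributes to $\Omega_N$. So Lemma~\ref{lem:split} gives a single $S$ with $\Omega_N^{\Gamma_S}=Q\Omega_N^{\Gamma_S}Q$, and Lemma~\ref{lem:block} applies again. Dividing \eqref{eq:decomp} by $Z$ and using \eqref{eq:holder}, we obtain
\begin{equation}
\Big|\tr\Big(M\Big(\rho-\frac{I-Q}{Z}\Big)\Big)\Big|\le(2|\cN|+1)\,\delta .
\end{equation}

Since $Z\ge2^{nt}$, the operator $\rho_I-(I-Q)/Z$ is positive. Its trace is $\delta$ by Lemma~\ref{lem:delta}. Altogether,
\begin{equation}
|\tr(M(\rho-\rho_I))|\le(2|\cN|+2)\,\delta\le\frac{6\cdot8^t+15}{7}\cdot2^{t-n}\le2^{4t-n},
\end{equation}
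where the last step uses $t\ge2$.
\end{proof}

\subsection{Short certificates for vanishing principal minors}\label{ssec:certificates}

In \cite[Section 4.3]{HH25}, the existence of a vanishing minor is derived from a triangularization argument that involves the whole matrix. We locate one from three vectors. The point is that a row of an orthogonal matrix is a column of its inverse, so rows as well as columns give elements of $T_O$.

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Let $O\ne I$ be orthogonal over $\F_2$, and let $e_1,\dots,e_t$ be the standard basis. Let $j$ be the least index with $Oe_j\ne e_j$, and put
\begin{equation}
c=Oe_j,\qquad r=O^\tp e_j=O^{-1}e_j .
\end{equation}
Both $O$ and $O^\tp$ fix $e_1,\dots,e_{j-1}$. Hence $O$ is block diagonal with first block $I_{j-1}$. In particular, $c$ and $r$ vanish at all indices smaller than $j$, and $c_j=r_j=O_{jj}$.

Let $l$ be the least index greater than $j$ with $c_l=r_l=1$. If there is none, let $l=j$. Put $v=Oe_l$, and define
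\begin{equation}
N(O):=\{(e_i,e_i):i<j\}\cup\{(c,e_j),\ (e_j,r),\ (v,e_l)\}\ \subseteq\ T_O .
\end{equation}
Let $\cN$ be the family of all distinct sets that arise in this way.

\emph{Uniqueness.} Suppose that $N(O)\subseteq T_{O'}$ for an orthogonal $O'$. Then $O'$ fixes $e_i$ for $i<j$, and $O'e_j=c\ne e_j$, and $O'r=e_j$. So $O'$ has the same $j,c,r$ as $O$, and hence the same $l$. Finally $O'e_l=v$. Thus $N(O')=N(O)$, which proves the second property.

\emph{Split vectors.} There are four cases.
\begin{enumerate}
\item If $c_j=0$, then $(c,e_j)$ is split.
\item If $c_j=1$ and $l=j$, then the supports of $c$ and $r$ meet exactly in $\{j\}$. Hence
\[(c,e_j)+(e_j,r)=(c+e_j,\ r+e_j)\]
has disjoint supports. It is non-zero because $c\ne e_j$.
\item If $c_j=1$, $l>j$ and $v_l=0$, then $(v,e_l)$ is split.
\item If $c_j=1$, $l>j$ and $v_l=1$, then $v_j=O_{jl}=r_l=1$ and $c_l=1$. So $c+v$ vanishes at $j$ and at $l$, and $(c+v,\ e_j+e_l)$ is split.
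\end{enumerate}

\emph{Counting.} Fix $j$ and put $m=t-j$. There are at most $2^{2m+1}$ choices for $(c,r)$. They determine $l$ and $v_j=r_l$, and $v$ vanishes at indices smaller than $j$. This leaves at most $2^m$ choices for $v$. Hence $|\cN|\le\sum_{m=0}^{t-1}2\cdot8^m=\frac27(8^t-1)$.
\end{proof}

\subsection{On transposing one copy at a time}\label{ssec:cuts}

The bounds of \cite{AB26} use the PPT condition only for $|S|\le1$. For stabilizer states, those constraints alone allow a bias close to $1$ with six copies.

To see this, let $O=J-P\in\F_2^{6\times6}$, where $P$ is the matrix of a $6$-cycle. This is the anti-identity $J-I$ of \cite{GNW21} times a permutation, so $R(O)$ fixes the sixth tensor power of every stabilizer state. The diagonal entries of $O$ are all $1$. The principal minors of order five are the diagonal entries of $O^{-1}=O^\tp$, so they are $1$ as well. By \eqref{eq:hybrid}, $R(O)^{\Gamma_S}$ is unitary whenever $|S|\le1$.

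The observable $M=\frac12(R(O)+R(O)^\dagger)$ therefore satisfies $\|M^{\Gamma_S}\|_\infty\le1$ for all such $S$. But $\tr(M\rS)=1$, while $\tr(M\rho_I)\le2^{-n}$ because $O\ne I$.

\section{Lower bound for single-copy testing in odd prime dimension}\label{sec:single}

It remains to show that single-copy algorithms cannot match Theorem~\ref{thm:odd}.

\begin{theorem}[Single-copy lower bound]\label{thm:single}
Let $q$ be an odd prime and $\rho\in\{\rS,\rH\}$. For every adaptive single-copy algorithm on $t$ copies, the output distributions on $\rho$ and on $\rho_I$ have total variation distance at most $2q^{5t-n/2}$. Consequently, for $0<\epsilon<1$ and $n\ge n_0(q,\epsilon)$, every single-copy $\epsilon$-tester needs $t\ge n/10-1$ copies.
\end{theorem}

We use the tree representation of \cite{CCHL21}. Put $D=q^n$. After refining its measurements and fixing its randomness, the algorithm measures copy $j$ with a rank-one measurement $\{\lambda_m\ket{\phi_m}\!\bra{\phi_m}\}_m$ that depends on the earlier outcomes. Here the $\ket{\phi_m}$ are unit vectors. On input $\rho_I$, outcome $m$ has conditional probability $\lambda_m/D$. All expectations in this section refer to this input.

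Let $\ket{\varphi_1},\dots,\ket{\varphi_t}$ be the observed vectors, and define
\begin{equation}
f_T:=\bra{\varphi_1\cdots\varphi_t}R(T)\ket{\varphi_1\cdots\varphi_t}.
\end{equation}

\subsection{The dimension profile of a subspace}

We call the pair $(x_j,y_j)$ the $j$-th \emph{site} of a vector $(x,y)$. For $T\in\Sigma_{t,t}$, let $T_{\ge j}$ consist of the vectors of $T$ that vanish on all sites before $j$. Put
\begin{equation}
d_j:=\dim T_{\ge j}-\dim T_{\ge j+1}\in\{0,1,2\},\qquad w(T):=|\{j:d_j=2\}| .
\end{equation}
Such profiles are familiar from the trellis theory of linear codes \cite{For94}. The parameter $w(T)$ controls both the size of $f_T$ and the number of subspaces.

\begin{lemma}[Decay]\label{lem:decay}
For every $T\in\Sigma_{t,t}$, we have $\Ex|f_T|^2\le D^{-w(T)}$.
\end{lemma}
\begin{proof}
Let $A_j=\bra{\varphi_1\cdots\varphi_j}R(T)\ket{\varphi_1\cdots\varphi_j}$, an operator on the last $t-j$ copies. Put $h_j=\|A_j\|_2^2/D^{t-j}$. Then $h_0=1$ and $h_t=|f_T|^2$. Conditioned on the first $j-1$ outcomes,
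\begin{equation}
\Ex\|A_j\|_2^2\le\sum_m\frac{\lambda_m}{D}\,\|A_{j-1}(\ket{\phi_m}\otimes I)\|_2^2=\frac1D\|A_{j-1}\|_2^2 .
\end{equation}
So $\Ex h_j\le\Ex h_{j-1}$ for every $j$. It suffices to show that $h_j=h_{j-1}/D$ whenever $d_j=2$.

In that case $T_{\ge j}$ takes every value at site $j$. Expand $A_{j-1}=\sum_{a,b\in\F_q^n}\ket a\!\bra b\otimes B_{a,b}$, where the first factor is copy $j$. The entries of $A_{j-1}$ are invariant under translating their indices by elements of $(T_{\ge j})^n$. Therefore all $D^2$ blocks $B_{a,b}$ have the same Hilbert--Schmidt norm.

The blocks also have disjoint supports. Indeed, suppose that two elements of $T$ agree on all sites after $j$. Their difference is $\beta$-orthogonal to $T_{\ge j}$, and only site $j$ contributes to this pairing. Hence the two elements agree at site $j$ as well. It follows that
\begin{equation}
\|A_j\|_2^2=\sum_{a,b}|\braket{\varphi_j|a}|^2\,|\braket{b|\varphi_j}|^2\,\|B_{a,b}\|_2^2=\frac{\|A_{j-1}\|_2^2}{D^2},
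\end{equation}
which says that $h_j=h_{j-1}/D$.
\end{proof}

\begin{lemma}[Counting]\label{lem:count}
The only $T\in\Sigma_{t,t}$ with $w(T)=0$ is $\Delta$. For $w\ge1$, at most $q^{5wt}$ subspaces $T\in\Sigma_{t,t}$ have $w(T)=w$.
\end{lemma}
\begin{proof}
Let $w=w(T)$. Since $\sum_jd_j=t$, exactly $w$ of the $d_j$ are zero. Let $U_j$ be the space of all vectors supported on the sites $j,\dots,t$. It has dimension $2(t-j+1)$, and $\beta$ is non-degenerate on it.

If $w=0$, then $\dim T_{\ge j}=t-j+1$, so $T_{\ge j}$ is its own orthogonal complement in $U_j$. The all-ones vector of $U_j$ is orthogonal to $T_{\ge j}$, because $T$ contains the full all-ones vector. It therefore lies in $T$. Taking differences gives $(e_j,e_j)\in T$ for all $j$, so $T=\Delta$.

For $w\ge1$, fix one of the at most $3^t$ profiles, and build $T$ from the last site to the first. The space $T_{\ge j}$ is determined by $T_{\ge j+1}$ together with $d_j$ vectors of $(U_j\cap T_{\ge j+1}^\perp)/T_{\ge j+1}$. Since $\dim T_{\ge j+1}\ge t-j-w$, this quotient has dimension
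\begin{equation}
2(t-j+1)-2\dim T_{\ge j+1}\le2w+2 .
\end{equation}
The number of subspaces is thus at most $3^tq^{(2w+2)t}\le q^{(2w+3)t}\le q^{5wt}$.
\end{proof}

\subsection{Bounding the likelihood ratio}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $\gamma=q^{5t-n/2}$. For the first claim we may assume $\gamma\le1/2$, so $n\ge t$ and Fact~\ref{fact:moments} applies. Put $g=\sum_{T\in\cF\setminus\{\Delta\}}f_T$. By Lemmas~\ref{lem:decay} and~\ref{lem:count},
\begin{equation}
\Ex|g|\le\sum_{w\ge1}q^{5wt}D^{-w/2}=\sum_{w\ge1}\gamma^w\le2\gamma .
\end{equation}
The likelihood ratio of a transcript under $\rho$ relative to $\rho_I$ is $L=(D^t/Z)(1+g)$. Since $\Ex L=1$, we have $L-1=(D^t/Z)(g-\Ex g)$. As $Z\ge D^t$, the total variation distance is
\begin{equation}
\tfrac12\Ex|L-1|\le\Ex|g|\le2\gamma .
\end{equation}

By Fact~\ref{fact:far}, the acceptance probabilities of an $\epsilon$-tester on $\rS$ and $\rH$ differ by at least $1/4$. Hence $1/4\le4\gamma$, which gives $t\ge n/10-\frac15\log_q16\ge n/10-1$.
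\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:purity}}\label{app:purity}

We follow \cite{GNW21}. Write $x=(a,b)$ for a label, so that $\kappa(\psi)=\Ex_{x\sim p_\psi}|\braket{\psi|W_x|\psi}|^2$. For a stabilizer state, $|\braket{\psi|W_x|\psi}|=1$ on the support of $p_\psi$. Hence $\kappa(\psi)=1$.

For a general pure state, put $\eta=1/(2q^2)$ and $L_0=\{x:|\braket{\psi|W_x|\psi}|^2>1-\eta\}$. We claim that the Weyl operators with labels in $L_0$ commute. For $x\in L_0$, multiply $W_x$ by a phase to obtain $U_x$ with $\alpha:=\braket{\psi|U_x|\psi}>0$. Then
\begin{equation}
\|U_x\ket\psi-\ket\psi\|^2=2-2\alpha\le2-2\alpha^2<1/q^2 .
\end{equation}
For $x,y\in L_0$, the triangle inequality gives $\|(U_xU_y-U_yU_x)\ket\psi\|<4/q$. On the other hand, $U_xU_y=\omega^mU_yU_x$ for some $m$, so this norm equals $|1-\omega^m|$. If $\omega^m\ne1$, it is at least $2\sin(\pi/q)\ge4/q$. This proves the claim.

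Extend $L_0$ to a maximal set $L$ of labels of commuting Weyl operators. Then $L$ equals its symplectic complement, so it is a subgroup of order $q^n$. The operators $W_x$ with $x\in L$ span a commutative $*$-algebra of dimension $q^n$. This is the algebra of all operators that are diagonal in some orthonormal basis $\{\ket{s}\}$, and each $\ket s$ is a stabilizer state.

Project $\psi$ orthogonally onto this algebra. Computing the squared Hilbert--Schmidt norm of the projection in the bases $\{q^{-n/2}W_x\}_{x\in L}$ and $\{\ket s\!\bra s\}$ gives
\begin{equation}
p_\psi(L)=\sum_s|\braket{s|\psi}|^4\le\Fs(\psi).
\end{equation}
Therefore $1-\kappa(\psi)\ge\eta\,(1-p_\psi(L))\ge\eta\,(1-\Fs(\psi))$, as required. \qed

\end{document}
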